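# Random-Order No-Substitution $k$-Median Clustering with $z$ Outliers Needs $\Theta(k^{3/5}z^{1/5})$ Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider no-substitution $k$-median clustering with outliers. Points arrive in a random order, a point can be made a center only on arrival, and the $z$ points furthest from the selected centers are not charged. We determine how many centers a constant approximation requires. For $z\ge k^3$ the answer is $\Theta(k^{3/5}z^{1/5})$, whereas the bound implied by earlier work is at least linear in $z$. We also find the full trade-off when the algorithm may discard $s$ more points than the optimal solution. In particular, $s=\Theta((kz)^{1/3})$ is necessary and sufficient for $O(k)$ centers. The algorithm is efficient and works in every metric space. The lower bound holds on the real line, for every approximation factor and every fixed success probability.

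## 1 Introduction

Clustering is often used to pick representatives from a population, and in many applications the choice cannot be postponed or undone. In the *no-substitution* setting (Hess and Sabato, 2020), each point of a stream is either made a permanent center when it is observed, or is never made a center. Hess, Moshkovitz and Sabato (2021) proved that under a random arrival order, $O(k\log^2k)$ centers give a constant approximation of the $k$-median risk in any metric space.

A central object in their analysis is the *truncated risk* $R_z$, which ignores the $z$ points furthest from the centers. They use it because it can be estimated from a prefix of the stream, up to a constant factor in both the risk and the truncation level. In this work, we make the truncated risk the objective and keep the truncation level exact. For instance, a service may be obliged to cover all but $z$ of its users. How many centers must then be selected?

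Making every outlier a center solves the problem with $O((k+z)\log^2(k+z))$ centers. Offline, $k$ centers suffice. We show that the answer lies polynomially far from both.

**Main result.** Allow the algorithm to discard $z+s$ points, and compare it with the best $k$ centers that discard $z$ points. Define

$$\Phi:=k+\min\left\{k^{3/5}z^{1/5},\ \frac{k^{3/2}z^{1/2}}{s^{3/2}}\right\},$$

where the second term of the minimum is infinite for $s=0$. For $z\ge k^3$, we prove that $\Theta(\Phi)$ centers are necessary and sufficient. For smaller $z$, the same holds up to a polylogarithmic factor in $k$.

Informally, the difficulty lies at the *end* of the stream. A decision on a cluster of $w$ points can be delayed until about a $1/w$ fraction of the stream remains. At that time, the number of outliers still to come is uncertain by about $\sqrt{z/w}$. Each change of $kw$ in this number may call for $k$ entirely different centers, so preparing for all cases takes $\sqrt z/w^{3/2}$ centers. The alternative is to abandon $k$ such clusters, and compensate by selecting $kw$ outliers as centers. The two costs meet at $w=(z/k^2)^{1/5}$.

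**Limitations.** We assume a uniformly random order and a known stream length. The confidence parameter is treated as a constant in the bound on the number of centers. The approximation factor is large, and we have not optimized it.

**Paper structure.** Section 2 reviews related work and Section 3 defines the setting. Section 4 states the theorems and gives the algorithm. Section 5 analyzes it, with some proofs deferred to the appendices. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related Work

Under an adversarial order, irrevocable center selection was studied by Liberty et al. (2016), Bhaskara and Ruwanpathirana (2020), and Bhattacharjee and Moshkovitz (2021). In these works, the number of centers depends on the stream length and on properties of the data. Bhaskara and Ruwanpathirana also treat outliers, and allow the number of discarded points to exceed $z$ by a multiplicative factor.

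Under a random order, Hess and Sabato (2020) select exactly $k$ centers, with an additive error that depends on the diameter. Moshkovitz (2021) obtains a multiplicative guarantee that is exponential in $k$. The closest work to ours is Hess, Moshkovitz and Sabato (2021), abbreviated HMS21. Their algorithm selects $O(k\log^2(k/\delta))$ centers and, with probability $1-\delta$, is an $O(\beta)$-approximation, given an offline $\beta$-approximation. None of these three works allows outliers in the benchmark. Table 1 compares our bounds with the one implied by HMS21.

*Table 1: Constant approximation under a random order, for $z\ge k^3$.*

| Reference | Discarded points | Number of centers |
|---|---|---|
| HMS21, run with $k+z$ | $z$ | $O(z\log^2z)$ |
| This work | $z+s$, for $0\le s\le k^{3/5}z^{1/5}$ | $\Theta(k^{3/5}z^{1/5})$ |
| This work | $z+s$, for $k^{3/5}z^{1/5}\le s\le(kz)^{1/3}$ | $\Theta(k^{3/2}z^{1/2}s^{-3/2})$ |
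| This work | $z+s$, for $s\ge(kz)^{1/3}$ | $\Theta(k)$ |

Offline $k$-median with outliers was introduced by Charikar et al. (2001). Constant approximations are due to Chen (2008) and Krishnaswamy et al. (2018). The streaming algorithm of Charikar et al. (2003) and the low-recourse algorithm of Guo et al. (2021) do not select centers irrevocably, and they relax $z$ multiplicatively.

Several of our ingredients have precedents. Selecting well-separated dense balls goes back to Charikar et al. (2001), and Im et al. (2020) filter points by density at a scale set by a guess of the optimum. Computing a reference clustering on a prefix and then selecting nearby points follows Hess and Sabato (2020) and HMS21. Square-root uncertainty about the rest of a stream is familiar from multiple-choice secretary problems (Kleinberg, 2005).

## 3 Setting and Notation

Let $(X,\rho)$ be a metric space of size $n$, and let $k\ge2$, $z\ge1$ and $s\ge0$ be integers. Write $[i]:=\{1,\dots,i\}$. Ties are broken by a fixed order on $X$. For $S,T\subseteq X$ and an integer $u\ge0$, define

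$$R(S,T):=\sum_{x\in S}\rho(x,T),\qquad R_u(S,T):=\min_{Y\subseteq S,\ |S\setminus Y|\le u}R(Y,T),$$

$$\mathrm{OPT}_{k,u}(S):=\min_{T\subseteq X,\ |T|\le k}R_u(S,T),$$

where $\rho(x,\emptyset)=\infty$. The points of $S\setminus Y$ are *discarded*. Let $\mathrm{OPT}:=\mathrm{OPT}_{k,z}(X)$. We assume $n>z+s$, since otherwise every point can be discarded.

The algorithm knows $n,k,z,s$ and observes $X$ in a uniformly random order. It may add a point to its output $T_{\rm out}$ only before observing the next point. The goal is $R_{z+s}(X,T_{\rm out})=O(\mathrm{OPT})$ with a small $T_{\rm out}$.

**The offline black box.** Given $S,F\subseteq X$ and integers $j,u$, the algorithm $\mathcal A(S,F,j,u)$ returns $T\subseteq F$ with $|T|\le j$ that minimizes $R_u(S,T)$ up to a factor $\beta\ge1$. We take $\mathcal A$ to be deterministic, with a nonempty output when $F\neq\emptyset$. Exhaustive search gives $\beta=1$. Krishnaswamy et al. (2018, Theorem 1.2) obtain $\beta<7.1$ in polynomial time. (A randomized black box can be used by repeating each call and fixing the coins in advance.) Moving each center to its nearest point in $S$ at most doubles the distance of every point of $S$. Hence

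$$R_u(S,\mathcal A(S,S,j,u))\le2\beta\,\mathrm{OPT}_{j,u}(S).\tag{1}$$

**The rank rule.** Suppose that a known number of totally ordered items arrive in a random order. Chow et al. (1964) give an efficient online rule that uses only comparisons and selects exactly one item, whose expected rank is less than $4$. Here the best item has rank $1$. We call this the *rank rule*.

**Time stamps.** The algorithm draws $n$ independent uniform numbers in $[0,1)$, sorts them, and assigns them to the stream positions. The points of $X$ then have independent uniform times. The algorithm knows in advance how many points fall in each time interval. Given the sets of points in disjoint intervals, their internal orders are independent and uniform.

## 4 The algorithm

Our algorithm is called `LateSelect`. Below, constants in bounds on the number of centers may depend on $\delta$, and on nothing else.

**Theorem 4.1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, `LateSelect` satisfies $R_{z+s}(X,T_{\rm out})\le C\beta^3\,\mathrm{OPT}$, where $C$ is a universal constant. In every run, the number of selected centers is*

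1. *$O(\Phi)$ if $z\ge k^3$;*
2. *$O(\Phi+k\log k)$ if $k^2\le z<k^3$;*
3. *$O(k\log^4k)$ if $z<k^2$.*

**Theorem 4.2.** *For every $p\in(0,1)$ there is $c_p>0$ such that the following holds for all $k,z,s$, all sufficiently large $n$, and all $\alpha\ge1$. Suppose that an algorithm selects at most $B$ centers, and that on every $n$-point subset $X$ of the real line it satisfies $R_{z+s}(X,T_{\rm out})\le\alpha\,\mathrm{OPT}$ with probability at least $p$. Then $B\ge c_p\Phi$.*

### 4.1 Algorithm structure overview

We replace $s$ by $\min\{s,z\}$, which changes $\Phi$ by at most a constant factor. Set

$$\ell:=\lceil10/\delta\rceil,\qquad w_0:=(z/k^2)^{1/5},\qquad w_1:=\lceil8\ell\log_2(2z)\rceil,$$

$$w:=\max\left\{\lceil w_0\rceil,\ w_1,\ \left\lfloor\frac{s}{126k\ell^2}\right\rfloor\right\},\qquad h:=18k\ell^2w,\qquad K:=3k.$$

The algorithm waits until a $1/w$ fraction of the stream remains. We will show that waiting costs at most $7h$ additional discarded points. We assume that

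$$s\ge7h\quad\text{or}\quad z\ge1036\,\ell hw.\tag{2}$$

Either inequality implies $h\le z$. Condition (2) fails only for small $z$. In that case, `LateSelect` runs the algorithm of HMS21 with $k+z$ in place of $k$, and stops it if it is about to exceed its bound on the number of centers.

Let $P$ be the set of points with times in $[0,1-1/w)$, and let $Q:=X\setminus P$. Split $Q$ into consecutive parts $Q_1,Q_2,Q_3$, with durations

$$p_1:=\frac1{2\ell w},\qquad p_2:=\frac{\ell-1}{2\ell w},\qquad p_3:=\frac1{2w}.$$

> **Algorithm 1: `LateSelect`**
>
> 1. Read $P$, and compute the list of budgets $\mathcal L$ defined in Section 4.3.
> 2. While reading $Q_1$ and $Q_2$, run a copy of `Cover`$(b)$ for every $b\in\mathcal L$. Select every point that some copy selects, and let $T'$ be the set of these points.
> 3. If $s<7h$, cut $Q_3$ into $21h$ consecutive groups of $\lfloor|Q_3|/(21h)\rfloor$ points, ignoring the remainder. In each group, select a point by the rank rule, preferring points that are far from $T'$.

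### 4.2 The internal procedure: `Cover`

The procedure receives a budget $b$, which is a guess of the optimal risk.

> **Algorithm 2: `Cover`$(b)$**
>
> 1. *Reference clustering.* Read $Q_1$ and set $S_0:=P$. For $j=1,\dots,8$:
>    - Find the least $u\ge0$ for which $T_j:=\mathcal A(S_{j-1},Q_1,K,u)$ satisfies $R_u(S_{j-1},T_j)\le3\beta b$.
>    - Let $S_j$ be the $u$ points of $S_{j-1}$ furthest from $T_j$, and let $D_j:=S_{j-1}\setminus S_j$.
>
>    Set $T_b:=\bigcup_jT_j$ and $m:=\min_j|D_j|$. Then run steps 2 and 3 in parallel on $Q_2$.
> 2. *Representatives.* For each $c\in T_b$, select a point $g(c)$ by the rank rule, preferring points that are close to $c$.
> 3. *Dense points.* If $m\ge h$, set $t:=24\beta b/m$. Call a point *dense* if at least $m/(8K)$ points of $P$ are within distance $t$ of it. Select every dense point that is more than $4t$ away from all points previously selected in this step. Stop after $41K$ selections.

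A copy selects at most $49K=147k$ centers.

**Challenges and solutions in `Cover`.** One cannot simply find a representative for each cluster of an offline solution. That solution is fitted to the observed points, so it may favor exactly those clusters that have no points left to arrive. We therefore rely on representatives only for the clusters of a solution that is fixed before the stream is ordered.

The reference clustering may miss some of these fixed clusters. If it does, then all eight rounds of step 1 were productive, which shows that many outliers of the fixed solution are cheap to serve. Step 3 serves enough of them to replace the missed clusters.

### 4.3 The list of budgets

Set

$$\Delta:=\sqrt{\ell z/w},\qquad u_-:=\lfloor(1-1/w)z-\Delta\rfloor,\qquad W:=h\left\lceil\frac{2\Delta+1}{h}\right\rceil,\qquad\gamma:=\left\lfloor\frac{w}{4\ell\log_2(2z)}\right\rfloor\ge2.$$

Define a grid of truncation levels by

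$$U:=\{u_-+ih: i\in\mathbb Z,\ |i|\le W/h\}\ \cup\ \{u_--W\gamma^j:j=1,2,\dots\}.$$

The fine part covers the plausible numbers of optimal outliers in $P$. The geometric part protects against overfitting to $P$. With $f_j(u):=R_u(P,\mathcal A(P,P,j,u))$, the list is

$$\mathcal L:=\{2f_k(u),\ 2f_{2k}(u):u\in U,\ u\ge0\}.$$

Its size is $O(1+\Delta/h+\log_\gamma z)$. The algorithm runs in polynomial time whenever $\mathcal A$ does.

## 5 Analysis

Assume (2). Fix a solution attaining $\mathrm{OPT}^\circ:=\mathrm{OPT}_{K,z+2h}(X)$, and call it the *comparison solution*. It does not depend on the arrival order. Let $O^\circ$ be its set of $\min\{n,z+2h\}$ discarded points, and let $I^\circ:=X\setminus O^\circ$.

The proof of Theorem 4.1 uses three lemmas. The first shows that the short list contains a suitable budget, even though the distances in $X$ may span any number of scales.

**Lemma 5.1.** *With probability at least $1-2/\ell$, some $b\in\mathcal L$ satisfies $\mathrm{OPT}^\circ\le b\le12\beta^2\,\mathrm{OPT}$.*

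The second gives the guarantee of `Cover`.

**Lemma 5.2.** *Let $b\in\mathcal L$ be determined by $X$ and the set $P$. With probability at least $1-2/\ell$, the following holds. If $b\ge\mathrm{OPT}^\circ$, then there is $Y\subseteq I^\circ\cup P$ with $|Y|\ge n-z-7h$ and $R(Y,T')\le700\beta b$.*

The third shows that the last step of `LateSelect` recovers the missing $7h$ points.

**Lemma 5.3.** *Suppose that $s<7h$. With probability at least $1-2/\ell$, for every $Y\subseteq I^\circ\cup P$ there is $Y'\subseteq X$ with $|Y'|\ge|Y|+7h$ and $R(Y',T_{\rm out})\le2R(Y,T')$.*

Appendix A derives Theorem 4.1 from these lemmas. We prove Lemma 5.1 here, and the other two in Appendices B and C.

### 5.1 Comparing the last block with the earlier blocks

Fix a solution $T^*$ attaining $\mathrm{OPT}$. Let $O$ be its $z$ discarded points, and let $I:=X\setminus O$. For $i\in[w]$, let the *block* $P_i$ be the set of points with times in $[(i-1)/w,i/w)$. Thus $P_w=Q$.

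The next lemma turns any solution for $I\cap P$, however it was chosen, into a solution for $I\cap Q$.

**Lemma 5.4.** *With probability at least $1-1/\ell$, all integers $0\le m<2z$ satisfy*

$$\mathrm{OPT}_{k,\lfloor m/(2\gamma)\rfloor}(I\cap Q)\le\mathrm{OPT}_{k,m}(I\cap P).$$

*Proof.* For $\mu\in\{1,2,4,\dots\}$ with $\mu\le z$, let $V_i(\mu):=\mathrm{OPT}_{k,\mu-1}(I\cap P_i)$. Call $j\in[w]$ *exceptional for $\mu$* if fewer than $4\gamma$ other indices $i$ have $V_i(\mu)\ge V_j(\mu)$. At most $4\gamma$ indices are exceptional, as is seen by considering the exceptional index with the least value. The blocks are exchangeable, so $w$ is exceptional with probability at most $4\gamma/w$. There are at most $\log_2(2z)$ values of $\mu$. Hence, with probability at least $1-1/\ell$, the index $w$ is exceptional for none of them. Assume this.

Suppose that the claim fails for $m$. Let $\nu:=\lfloor m/(2\gamma)\rfloor$ and $v:=\mathrm{OPT}_{k,m}(I\cap P)$. Let $\mu$ be the largest power of two that is at most $\nu+1$. Then $\mu\le z$ and $V_w(\mu)\ge\mathrm{OPT}_{k,\nu}(I\cap Q)>v$. Therefore, at least $4\gamma$ earlier blocks have $V_i(\mu)>v$. A solution attaining $v$ must discard at least $\mu$ points in each of these blocks. This gives $m\ge4\gamma\mu>2\gamma(\nu+1)>m$, a contradiction. ∎

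### 5.2 Proof of Lemma 5.1

The variance of $|O\cap P|$ is at most $z/w$. By Chebyshev's inequality, with probability at least $1-1/\ell$ we have $u_-\le|O\cap P|\le u_-+W$. Assume this, and assume the conclusion of Lemma 5.4.

Let $u_0$ be the least element of $U$ that is at least $|O\cap P|$. Then $u_-\le u_0\le u_-+W$ and $u_0<|O\cap P|+h\le2z$. By (1),

$$f_k(u_0)\le2\beta\,\mathrm{OPT}.$$

Let $T_0:=\mathcal A(P,P,k,u_0)$, let $S$ be the set of at most $u_0$ points that it discards, and let $m:=|S\cap I|$. Restricting this solution to $I\cap P$ and applying Lemma 5.4 gives

$$\mathrm{OPT}_{k,\lfloor m/(2\gamma)\rfloor}(I\cap Q)\le f_k(u_0).\tag{3}$$

Let $u'$ be the least element of $U$ that is at least $u_0-m$. Note that $u'\ge0$. We claim that

$$u'+\frac m{2\gamma}\le u_0+h.\tag{4}$$

If $u_0-m\ge u_--W$, then $u'<u_0-m+h$, and (4) follows. Otherwise, for some $j\ge0$ we have $u'=u_--W\gamma^j$ and $u_0-m>u_--W\gamma^{j+1}$. Then $m<2W\gamma^{j+1}$ and $u_0-u'\ge W\gamma^j$, which again gives (4).

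The centers $T_0\cup T^*$ serve $(P\setminus S)\cup(S\cap I)$ with risk at most $(2\beta+1)\mathrm{OPT}$. This leaves at most $u_0-m\le u'$ points of $P$. By (1),

$$f_{2k}(u')\le2\beta(2\beta+1)\mathrm{OPT}\le6\beta^2\,\mathrm{OPT}.$$

Thus $b:=2\max\{f_k(u_0),f_{2k}(u')\}$ belongs to $\mathcal L$ and is at most $12\beta^2\,\mathrm{OPT}$.

Finally, serve $P$ by the solution that defines $f_{2k}(u')$, serve $I\cap Q$ by the solution in (3), and discard $O\cap Q$. This uses at most $3k$ centers and has risk at most $b$. By (4), it discards at most $u_0+h+|O\cap Q|\le z+2h$ points. Hence $\mathrm{OPT}^\circ\le b$. ∎

## 6 The lower bound

We now prove Theorem 4.2. First, $B\ge k$, as is seen from $k$ far-apart groups of negligible diameter, each with more than $z+s$ points. We may also assume $B\le\Phi$, so that the meaning of "sufficiently large $n$" does not depend on $B$. In this section only, set

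$$\kappa:=k-1,\quad w:=\left\lceil\frac{2(B+s)}\kappa\right\rceil,\quad\eta:=\frac p{14},\quad\tau:=\frac\eta w,\quad G:=\left\lfloor\frac{\eta\sqrt{\tau z}}{\kappa w}\right\rfloor.$$

We will show that

$$B\ge pG\kappa/8.\tag{5}$$

This is trivial if $G=0$, so assume $G\ge1$.

**The instances.** Fix $\Lambda>2\alpha n(k+w)$, and let $r_i:=\Lambda^{-i}$. For $i\in[G]$, *level $i$* consists of the $\kappa$ groups

$$\{j\,r_{i-1}+a\,r_i:a\in[w]\},\qquad j\in[\kappa].$$

Level $i$ is contained in $[r_{i-1},kr_{i-1}]$. The random instance $X_i$ has three parts:

- all $G$ levels;
- a *tail*, which is a uniformly random subset of $\{k+1,\dots,k+n\}$ of size $Z_i:=z-(i-1)\kappa w$;
- a *base*, which is a uniformly random subset of a fixed $n$-point set in $[0,r_G]$, of the size that makes $|X_i|=n$.

Since $G\kappa w\le\eta\sqrt z$, we have $Z_i\ge z/2$.

**On $X_i$, the algorithm must select from level $i$.** The tail and levels $1,\dots,i-1$ contain exactly $z$ points. Partition $X_i$ into *units*: these $z$ singletons, the $\kappa$ groups of level $i$, and the set of all remaining points, which lies in $[0,kr_i]$. Distinct units are at least $r_{i-1}/2$ apart. Discarding the singletons and placing a center in each other unit gives

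$$\mathrm{OPT}\le n(k+w)r_i<\frac{r_{i-1}}{2\alpha}.$$

Therefore, a successful run must discard every unit in which it has no center. If $y$ groups of level $i$ have no center, then $z-B+yw\le z+s$, and so $y\le\kappa/2$.

Call the last $\lfloor\tau n\rfloor$ points of the stream the *suffix*, and the rest the *prefix*. The expected number of level-$i$ points in the suffix is at most $\kappa w\tau=\kappa\eta$. With probability at least $1-4\eta$, there are fewer than $\kappa/4$ of them. Let $F_i$ be the event that the algorithm selects at least $\kappa/4$ points of level $i$ from the prefix. We conclude that

$$\mathbb P_{X_i}[F_i]\ge p-4\eta.\tag{6}$$

**The prefix does not reveal $i$.** The positions of the level points in the stream have the same distribution for every $i$. Given these positions and the number $J$ of tail points in the prefix, the distribution of the ordered prefix does not depend on $i$. Indeed, the tail and base points are then uniformly interleaved, and their values are uniform samples without replacement from the two fixed sets.

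Given the positions of the level points, $J$ is hypergeometric. As $n\to\infty$, its distribution tends to $\mathrm{Bin}(Z_i,1-\tau)$, uniformly over these positions.

The total variation distance between $\mathrm{Bin}(Z,1-\tau)$ and $\mathrm{Bin}(Z+1,1-\tau)$ is at most the distance between the former and its shift by one. By unimodality, this equals its largest atom, which by a standard bound is at most $(Z\tau(1-\tau))^{-1/2}$. For $Z\ge z/2$, this is at most $2/\sqrt{\tau z}$.

Since $Z_1-Z_i\le\eta\sqrt{\tau z}$, the two limiting binomials for $X_1$ and $X_i$ are within $2\eta$. For large $n$, the prefixes are therefore within $3\eta$ in total variation. By (6), $\mathbb P_{X_1}[F_i]\ge p-7\eta=p/2$ for every $i$. The levels are disjoint, so the expected number of centers selected on $X_1$ is at least $G\cdot(p/2)\cdot(\kappa/4)$. This proves (5).

**Solving for $B$.** By (5) and $B\ge\kappa$,

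$$\frac{\eta\sqrt{\tau z}}{\kappa w}<G+1\le\frac{9B}{p\kappa}.$$

Substituting $\tau=\eta/w$ and using $w\le6(B+s)/k$, we get

$$B\,(B+s)^{3/2}\ge c\,p^{5/2}k^{3/2}z^{1/2}$$

for a universal $c>0$. If $s\le B$, then $B=\Omega_p(k^{3/5}z^{1/5})$. If $s>B$, then $B=\Omega_p(k^{3/2}z^{1/2}s^{-3/2})$. Together with $B\ge k$, this proves Theorem 4.2. ∎

## 7 Discussion

An exact outlier budget has a polynomial price in the no-substitution setting, and a larger approximation factor does not reduce it. On the other hand, for $z\ge k^3$ the price disappears once the budget is exceeded by $(kz)^{1/3}$ points. This is a lower order than $\sqrt z$, the sampling error in the number of outliers at the middle of the stream, and it is attainable because the algorithm decides late.

The lower bound uses only the separation between scales, so it also applies to $k$-means and $k$-center. We leave open the exact logarithmic factors for $z<k^3$, and the optimal dependence on $\delta$.

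## Appendix A: Proof of Theorem 4.1

**The case where (2) fails.** Since $7h=126k\ell^2w$, the inequality $s<7h$ implies

$$w=\max\{\lceil w_0\rceil,w_1\}.\tag{7}$$

Hence, if (2) fails, then $z=O(kw^2)=O(k^{1/5}z^{2/5}+k\log^2(2z))$. For $z\ge k^2$, this forces $z=O(1)$, and so $k=O(1)$. For $z<k^2$, it gives $z=O(k\log^2k)$. The algorithm of HMS21 thus selects $O(1)$ or $O(k\log^4k)$ centers, respectively. With probability $1-\delta$, its risk is $O(\beta)\,\mathrm{OPT}_{k+z,0}(X)\le O(\beta)\,\mathrm{OPT}$. From now on, assume (2).

**The risk.** Let $b$ be the least element of $\mathcal L$ that is at least $\mathrm{OPT}^\circ$, or the largest element if there is none. It is determined by $X$ and $P$. With probability at least $1-6/\ell\ge1-\delta$, the conclusions of Lemmas 5.1 and 5.2 hold, as does that of Lemma 5.3 when $s<7h$. In this case $\mathrm{OPT}^\circ\le b\le12\beta^2\,\mathrm{OPT}$.

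If $s\ge7h$, the set $Y$ of Lemma 5.2 omits at most $z+s$ points. Otherwise, the set $Y'$ of Lemma 5.3 omits at most $z$ points. In both cases,

$$R_{z+s}(X,T_{\rm out})\le1400\beta b\le16800\beta^3\,\mathrm{OPT}.$$

**The number of centers.** The copies of `Cover` select at most

$$147k|\mathcal L|=O\big(k+\sqrt z/w^{3/2}+k\log_\gamma z\big)$$

centers. Since $w\ge w_0$ and $w=\Omega(s/k)$, we have $\sqrt z/w^{3/2}=O(\Phi)$. If $z\ge k^3$, then $w\ge z^{1/15}$, so $\log_\gamma z=O(1)$. Otherwise, $\log_\gamma z\le3\log_2k$.

The last step selects at most $21h=O(kw)$ centers. It runs only if $s<7h$, so (7) holds, and there are two cases.

- If $w>w_1$, then $w=\lceil w_0\rceil\le2w_0$ and $s=O(kw_0)$. Since $\sqrt z/w_0^{3/2}=kw_0=k^{3/5}z^{1/5}$, it follows that $kw=O(\Phi)$.
- If $w=w_1$, then $w=O(\log k)$ for $z<k^3$. For $z\ge k^3$, the inequality $z^{1/15}\le w_0\le w_1$ forces $z=O(1)$, and so $w=O(1)$.

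The total is $O(\Phi)$ for $z\ge k^3$, and $O(\Phi+k\log k)$ otherwise. Since $\Phi\le2k$ for $z<k^2$, all three bounds follow. ∎

## Appendix B: Proof of Lemma 5.2

Let $C_i$ be the nonempty clusters of the comparison solution, with centers $c_i$. There are at most $K$ of them, and they partition $I^\circ$. Write $R^{(i)}:=R(C_i,\{c_i\})$, so that $\sum_iR^{(i)}=\mathrm{OPT}^\circ$. Let $H_i$ consist of the $\lceil|C_i|/2\rceil$ points of $C_i$ closest to $c_i$. Then

$$\rho(y,c_i)\le2R^{(i)}/|C_i|\quad\text{for all }y\in H_i.\tag{8}$$

We define two events, each failing with probability at most $1/\ell$. The rest of the proof is deterministic.

### B.1 The two events

When $Q_1\neq\emptyset$, let $\sigma_i$ be the point of $T_b$ closest to $c_i$. Call $C_i$ *good* if

1. $H_i\cap Q_1\ne\emptyset$;
2. $|C_i\cap P|\ge|C_i|/2$; and
3. some $y\in H_i\cap Q_2$ satisfies $\rho(\sigma_i,g(\sigma_i))\le\rho(\sigma_i,y)$.

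Condition 1 fails with probability $(1-p_1)^{|H_i|}\le1/(p_1|H_i|)\le4\ell w/|C_i|$. The mean and variance of $|C_i\cap Q|$ are at most $|C_i|/4$. By Chebyshev's inequality, condition 2 therefore fails with probability at most $4/|C_i|$.

For condition 3, condition on sets $P,Q_1,Q_2$ that satisfy condition 1. These determine $\sigma_i$ and $N_i:=|H_i\cap Q_2|$. A failure requires that $N_i=0$, or that $g(\sigma_i)$ has rank at least $N_i+1$. By Markov's inequality, its conditional probability is at most $4/(N_i+1)$. Since $N_i\sim\mathrm{Bin}(|H_i|,p_2)$, we have $\mathbb E[1/(N_i+1)]\le1/(p_2|H_i|)$. Hence, the probability that condition 1 holds and condition 3 fails is at most $8/(p_2|C_i|)\le18w/|C_i|$.

Let $I'$ be the union of the good clusters. Then

$$\mathbb E|I^\circ\setminus I'|\le K(4\ell w+4+18w)\le6K\ell w=h/\ell.$$

By Markov's inequality, with probability at least $1-1/\ell$,

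$$|I^\circ\setminus I'|\le h.\tag{9}$$

For the second event, define for $F\subseteq X$

$$a(F):=\max\{|A|:A\subseteq O^\circ\cap P,\ R(A,T)\le24\beta b\text{ for some }T\subseteq F\text{ with }|T|\le8K\}.$$

Given $P$, this is a fixed monotone function of $F$. Split the time interval of $Q_1\cup Q_2$ into $\ell$ equal parts, the first of which gives $Q_1$. Given $P$, the $\ell$ resulting sets are exchangeable. The probability that the first has a strictly larger value of $a$ than all the others is thus at most $1/\ell$. By monotonicity, with probability at least $1-1/\ell$,

$$a(Q_2)\ge a(Q_1).\tag{10}$$

Assume (9), (10) and $b\ge\mathrm{OPT}^\circ$.

### B.2 The representatives

Choose a point of $H_i\cap Q_1$ in each good cluster. By (8), these at most $K$ points serve $I'$ with risk at most $3b$. Hence, in round $j$ of step 1, the value $u=|S_{j-1}\setminus I'|$ passes the test, and so $|D_j|\ge|S_{j-1}\cap I'|$.

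Let $D:=\bigcup_jD_j=P\setminus S_8$. The sets $S_j$ are nested, and $|D|\ge|D_1|+7m\ge|P\cap I'|+7m$. Therefore,

$$|S_8\cap I'|\le m,\qquad|D\setminus I'|\ge7m,\qquad R(D,T_b)\le24\beta b.\tag{11}$$

Let $Y_1$ be the union of the good clusters with $|C_i\cap D|\ge|C_i|/4$. By condition 2, every other good cluster has at least a quarter of its points in $S_8$. By (9) and (11),

$$|Y_1|\ge|I^\circ|-h-4m.\tag{12}$$

Consider a cluster $C_i\subseteq Y_1$. Averaging $\rho(c_i,\sigma_i)\le\rho(c_i,x)+\rho(x,T_b)$ over $x\in C_i\cap D$ gives

$$|C_i|\,\rho(c_i,\sigma_i)\le4R^{(i)}+4R(C_i\cap D,T_b).$$

By condition 3 and (8), $\rho(c_i,g(\sigma_i))\le2\rho(c_i,\sigma_i)+2R^{(i)}/|C_i|$. Hence

$$R(C_i,T')\le R^{(i)}+|C_i|\,\rho(c_i,g(\sigma_i))\le11R^{(i)}+8R(C_i\cap D,T_b).$$

Summing over these clusters gives $R(Y_1,T')\le11b+192\beta b\le203\beta b$.

If $m<h$, then (12) gives $|Y_1|\ge|I^\circ|-5h\ge n-z-7h$, and we take $Y:=Y_1$.

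### B.3 The dense points

Suppose now that $m\ge h$, and let $M$ be the set selected in step 3. We claim that at least $4m$ points of $O^\circ\cap P$ are within distance $5t$ of $M$.

*Case 1: $|M|=41K$.* The points of $M$ are more than $4t$ apart, so each $c_i$ is within $2t$ of at most one of them. At least $40K$ points of $M$ are therefore more than $2t$ away from every $c_i$. The balls of radius $t$ around these points are disjoint, and together they contain at least $40K\cdot m/(8K)=5m$ points of $P$. Each such point is more than $t$ away from every $c_i$. Since $\mathrm{OPT}^\circ\le b\le mt$, at most $m$ of them belong to $I^\circ$. This proves the claim.

*Case 2: $|M|<41K$.* Every dense point of $Q_2$ is then within $4t$ of $M$. By (9) and (11), $|D\cap O^\circ|\ge7m-h\ge6m$. Since $T_b\subseteq Q_1$ and $|T_b|\le8K$, we have $a(Q_1)\ge6m$. By (10), there are $A\subseteq O^\circ\cap P$ and $T\subseteq Q_2$ with

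$$|A|\ge6m,\qquad|T|\le8K,\qquad R(A,T)\le24\beta b=mt.$$

At most $m$ points of $A$ are more than $t$ away from $T$. At most $8K\cdot m/(8K)=m$ points of $A$ are within $t$ of a point of $T$ that is not dense. The remaining points, at least $4m$ in number, are within $t$ of a dense point of $Q_2$, and hence within $5t$ of $M$. This proves the claim.

Let $Y_2$ consist of exactly $4m$ of the points given by the claim, and let $Y:=Y_1\cup Y_2\subseteq I^\circ\cup P$. The union is disjoint, so (12) gives $|Y|\ge|I^\circ|-h\ge n-z-3h$. Moreover,

$$R(Y,T')\le203\beta b+20mt=683\beta b.$$

This proves the lemma. ∎

## Appendix C: Proof of Lemma 5.3

Write $d:=7h$. Since $s<7h$, condition (2) gives $z\ge148\,\ell dw$. As $|O^\circ|\ge z$, the binomial variable $|O^\circ\cap Q_3|$ has mean at least $74\ell d$. By Chebyshev's inequality, with probability at least $1-1/\ell$,

$$|O^\circ\cap Q_3|\ge37\ell d.\tag{13}$$

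Condition on the whole stream before $Q_3$, and assume (13). This fixes $T'$ and the set $Q_3$, whose order remains uniform. Rank the $N:=|Q_3|$ points by decreasing distance from $T'$. Each of the $3d$ groups is a uniformly random subset of size $q:=\lfloor N/(3d)\rfloor\ge1$.

The point of rank $j$ within a group has expected rank $j(N+1)/(q+1)\le3dj$ in $Q_3$. The within-group rank of the selected point depends only on the relative order of the group, so it is independent of the group's contents. Hence, each selected point has expected rank at most $12d$ in $Q_3$.

Call the $36\ell d$ best-ranked points *high*. By Markov's inequality, the expected number of selected points that are not high is at most $3d/(3\ell)=d/\ell$. Thus, with probability at least $1-1/\ell$, at least $2d$ selected points are high. Assume this, and let $Y\subseteq I^\circ\cup P$.

If at least $d$ selected points lie outside $Y$, add them to $Y$. They are centers, so the risk does not increase.

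Otherwise, $Y$ contains more than $d$ high points, and one of them is within $R(Y,T')/d$ of $T'$. The same bound then holds for every point of $Q_3$ that is not high. By (13), at least $d$ such points belong to $O^\circ\cap Q_3$, which is disjoint from $Y$. Adding $d$ of them to $Y$ increases the risk by at most $R(Y,T')$.

In both cases, we obtain the required set $Y'$. ∎
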